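\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}{Assumption}

\title{The Lloyd-SBM algorithm from random labels: a detour through the degrees and exact recovery at subpolynomial signal strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lloyd-SBM algorithm of Cloez, Cotil, Menassol and Verzelen clusters a weighted directed graph by alternately estimating block means and reassigning nodes. We analyse a single run from uniformly random labels, with the Euclidean distance, on the symmetric two-class Stochastic Block Model with $N$ nodes and signal-to-noise ratio $\lambda$. For general bounded weights there is a transition at $\lambda=N^{1/4}$. Above it, all labels are recovered in a few iterations. Below it, the algorithm sorts the nodes by degree and stays for a long time near an uninformative partition. For Gaussian weights we prove that it escapes and recovers every label as soon as $\lambda\ge\exp(C\sqrt{\log N})$. Below the transition this takes $\log_2\min(\sqrt N/\lambda,\,N/\lambda^4)+O(\sqrt{\log N})$ iterations.

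\tableofcontents
\end{abstract}

\section{Introduction}

The \textit{stochastic block model} (SBM) is the reference model for node clustering \cite{abbe}. In practice it is usually fitted by alternating two operations: the connectivity matrix is estimated from the current labels, and the labels are updated from this estimate. Cloez, Cotil, Menassol and Verzelen \cite{source} introduced a fast scheme of this kind, Lloyd-SBM, which needs no knowledge of the weight distribution. They prove that a minimizer of an associated loss is consistent, provided that it satisfies a separation condition. They leave the behaviour of the algorithm itself open, although their simulations show that it often succeeds from completely random labels.

Existing guarantees for such schemes assume an informative start. This is so for the Lloyd-type procedures of \cite{luzhou,braun}, for variational methods \cite{zhangzhou,liu} and for their thresholded version \cite{lile}. The restriction is not merely technical. Sarkar, Wang and Mukherjee \cite{sarkar} show that mean-field iterations can succeed from a random start when the parameters are held fixed, but converge to an uninformative point when the parameters are re-estimated.

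Random starts are better understood when no connectivity matrix has to be learnt. Examples are local search on a fixed objective \cite{carson,louvain} and approximate message passing for $\mathbb Z_2$ synchronization \cite{lifanwei}. The closest result to ours is due to Zhang and Cui \cite{zhangcui}. For $O(3)$ synchronization with Gaussian noise, they prove that the randomly initialized generalized power method reaches its basin of attraction in $O(\sqrt{\log N})$ steps when the signal-to-noise ratio exceeds $\exp(C\sqrt{\log N})$.

We prove that Lloyd-SBM converges from a random start without restarts, sample splitting or a spectral step. To our knowledge this is the first such result for a scheme that re-estimates the whole connectivity matrix. The estimation changes the dynamics. A power method amplifies the signal at every step. For weak signals, Lloyd-SBM first discards the signal and separates high degrees from low degrees. Block models are known to do this on networks with heterogeneous degrees \cite{karrer}, but here it is caused by noise in a homogeneous, correctly specified model. We show that this partition is unstable, with a perturbation that doubles at each iteration, and that the signal is amplified during the escape. This gives the running time together with its constant.

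\textbf{Outline}. Section~\ref{sec:main} rewrites the iteration and states the results. Section~\ref{sec:disc} discusses their scope. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{The Lloyd-SBM algorithm started from random labels}\label{sec:main}

\subsection{The model and the algorithm}

Let the true labels $\xi_1,\dots,\xi_N$ be independent and uniform in $\{\pm1\}$. Given $\xi$, the weights $(X_{ij})_{i,j\le N}$ are independent. They follow one law, of mean $a$, when $\xi_i=\xi_j$, and another, of mean $b\ne a$, otherwise. These laws may depend on $N$. Let $\sigma^2>0$ be the average of their variances, and let
$$\lambda=\frac{|a-b|\sqrt N}{\sigma\sqrt2}.$$

For $s\in\{\pm1\}^N$, the \textit{profile} of node $i$ is the vector of $\R^4$ formed by the means of $X_{ij}$, and of $X_{ji}$, over $j$ in each of the two classes of $s$. The \textit{centre} of a class is the mean of the profiles of its nodes. One iteration of Lloyd-SBM \cite[Algorithm 2]{source} moves all nodes simultaneously to the class with the nearest centre. We use the Euclidean distance, which is the variant called LloydL2 in \cite{source}. Ties go to $+1$, and the sequence is frozen if a class becomes empty.

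The start $s^0$ is uniform on $\{\pm1\}^N$ and independent of $(\xi,X)$. The iterates are $s^1,s^2,\dots$, and $T\le\infty$ is the first time from which they are constantly equal to $\xi$ or to $-\xi$.

\subsection{The iteration rewritten as a sign update}

Put $\ip fg=N^{-1}\sum_if_ig_i$, $\|f\|^2=\ip ff$, $\|f\|_1=N^{-1}\sum_i|f_i|$, $\bar f=\ip f\1$ and $Jf=f-\bar f\1$. The iterates are unchanged if $X_{ij}$ is replaced by $Y_{ij}=\sgn(a-b)(X_{ij}-\frac{a+b}2)/(\sigma\sqrt N)$. Let $S=(Y+Y^\top)/\sqrt2$ and $A=(Y-Y^\top)/\sqrt2$. Then
$$Sf=S_0f+\lambda\ip\xi f\xi,$$
where $S_0$ and $A$ are centred given $\xi$. To a nonconstant $s$ we associate
$$u=\bar s,\quad v=\frac{Js}{1-u^2},\quad w=\1-uv,\quad x=\ip v{Sw},\quad y=\ip v{Aw},\quad e=\ip v{Sv},\quad m=\ip\xi v.$$
The means of a vector $f$ on the two classes are $\ip{w\pm v}f$. In particular $|m|\le1$. Up to a similarity of $\R^4$, the profile of $i$ is $(Sw,Aw,Sv,Av)_i$. Each of these four vectors $f$ contributes $4\ip vf(f_i-\ip wf)$ to the difference of the squared distances to the centres. As $\ip v{Av}=0$, the next iterate is $\sgn F$, where
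\begin{equation}\label{eq:F}
\begin{gathered}
F=Sp+Ap'-\ip w{Sp+Ap'}\1=J(Sp+Ap')+u(x^2+y^2+e^2)\1,\\
p=x\1+(e-xu)v,\qquad p'=y\1-yuv.
\end{gathered}
\end{equation}
An index $t$ on these quantities refers to $s^t$. A \textit{degree split} is a vector of the form $\sgn J(xS\1+yA\1)$. It compares a combination of the in-degree and the out-degree of each node with its average.

\subsection{Convergence of the algorithm}

We first explain the mechanism informally. In \eqref{eq:F}, the current labels act through the coefficient $e-xu$ and the degrees through $(x,y)$. After one step, $(x,y)$ is of order $1$ and $m$ is of order $\lambda/\sqrt N$, but $e$ is only of order $N^{-1/2}+\lambda^3/N$. When this is small, the next iterates are close to a degree split, near which
$$e_{t+1}\approx 2e_t+\lambda m_{t+1}^2,\qquad m_{t+1}\approx m_\circ+\lambda e_tm_t,$$
with $m_\circ$ of order $\lambda/\sqrt N$. The overlap $m$ thus grows only once $\lambda|e_t|>1$. This holds at once if $\lambda\gg N^{1/4}$. Otherwise the algorithm has to wait for $e_t$ to double enough times.

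We use one of the following assumptions, in which $L$ is a fixed constant.

\begin{ass}\label{ass:b}
The weights satisfy $|X_{ij}-\E[X_{ij}|\xi]|\le L\sigma$, and $|a-b|\le L\sigma$.
\end{ass}
\begin{ass}\label{ass:g}
Both laws are Gaussian with variance $\sigma^2$, and $|a-b|\le L\sigma$.
\end{ass}

Assumption~\ref{ass:b} covers all weights in $[0,1]$ with $\sigma$ bounded below, and in particular dense Bernoulli graphs. We write w.h.p.\ for ``with probability tending to $1$''.

\begin{thm}[A model-free transition at $N^{1/4}$]\label{thm:A}
There is an absolute constant $C_\star$ such that the following holds under Assumption~\ref{ass:b} or~\ref{ass:g}, for every fixed $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $\lambda\ge N^{1/4}(\log N)^{C_\star}$, then w.h.p.\ $T=O(\log\log N)$. If $\lambda\ge N^{1/4+\varepsilon}$, then w.h.p.\ $T=O_\varepsilon(1)$.
\item[(ii)] If $\lambda\le N^{1/4-\varepsilon}$, then for some $c_\varepsilon>0$, w.h.p.\ each $s^t$ with $2\le t\le c_\varepsilon\log N/\log\log N$ differs from a degree split on $o(N)$ nodes and satisfies $\ip\xi{s^t}=o(1)$.
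\end{enumerate}
\end{thm}

Our main result shows that, for Gaussian weights, the failure in (ii) is temporary.

\begin{thm}[Global convergence and number of iterations]\label{thm:B}
There is an absolute constant $C_0$ such that, under Assumption~\ref{ass:g} and if $\lambda\ge e^{C_0\sqrt{\log N}}$, w.h.p.\ the algorithm recovers all labels, and
$$T=\log_2^+\min\Big(\frac{\sqrt N}\lambda,\frac N{\lambda^4}\Big)+O\big(\sqrt{\log N}\big).$$
If moreover $\lambda\le N^{1/4}e^{-C_0\sqrt{\log N}}$, then w.h.p.
\begin{equation}\label{eq:T}
T=\log_2\min\Big(\frac{\sqrt N}\lambda,\frac N{\lambda^4}\Big)+\sqrt{\log_2\frac N{\lambda^4}}+O(\log\log N),
\end{equation}
and all $s^t$ with $2\le t\le T-O(\log\log N)$ differ from one and the same degree split on at most $N/\sqrt\lambda$ nodes.
\end{thm}

\begin{rem}
Let $\lambda=N^\kappa$. Then $T/\log_2N$ tends in probability to $\frac12-\kappa$ for $0<\kappa\le\frac16$ and to $1-4\kappa$ for $\frac16\le\kappa\le\frac14$. For $\kappa>\frac14$, $T$ is bounded. The condition on $\lambda$ is optimal up to a factor $N^{o(1)}$: if $\lambda$ is bounded, a label cannot be recovered reliably even when all the others are known.
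\end{rem}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:B} shows that estimating the connectivity matrix delays recovery from a random start but does not prevent it, in contrast with the mean-field iterations of \cite{sarkar}. It also has a practical consequence. For most of the run, a vanishing fraction of the labels changes at each step. A stopping rule with a fixed tolerance would therefore return the uninformative degree split, and the exact stopping rule of \cite{source} is essential.

Our results are limited to two symmetric classes and the Euclidean distance, and the escape below $N^{1/4}$ is proved for Gaussian weights only. We do not know whether a polylogarithmic $\lambda$ suffices. With three or more classes, one must also deal with the loss of labels observed in \cite{source}.

\begin{thebibliography}{99}
\bibitem{abbe} E. Abbe. Community detection and stochastic block models: recent developments. \textit{J. Mach. Learn. Res.} 18, 2018.
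\bibitem{bentkus} V. Bentkus. A Lyapunov-type bound in $\R^d$. \textit{Theory Probab. Appl.} 49, 2005.
\bibitem{bolt} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \textit{Comm. Math. Phys.} 325, 2014.
\bibitem{braun} G. Braun, H. Tyagi, C. Biernacki. An iterative clustering algorithm for the contextual stochastic block model with optimality guarantees. \textit{ICML}, 2022.
\bibitem{carson} T. Carson, R. Impagliazzo. Hill-climbing finds random planted bisections. \textit{SODA}, 2001.
\bibitem{source} B. Cloez, A. Cotil, J.-B. Menassol, N. Verzelen. Model-free algorithms for fast node clustering in SBM type graphs and application to social role inference in animals. arXiv:2509.15989.
\bibitem{louvain} V. Cohen-Addad, A. Kosowski, F. Mallmann-Trenn, D. Saulpic. On the power of Louvain in the stochastic block model. \textit{NeurIPS}, 2020.
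\bibitem{finner} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \textit{Ann. Probab.} 20, 1992.
\bibitem{karrer} B. Karrer, M. Newman. Stochastic blockmodels and community structure in networks. \textit{Phys. Rev. E} 83, 2011.
\bibitem{lifanwei} G. Li, W. Fan, Y. Wei. Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization. arXiv:2302.03682.
\bibitem{liwei} G. Li, Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.
\bibitem{lile} X. Li, C. M. Le. Variational inference: posterior threshold improves network clustering accuracy in sparse regimes. arXiv:2301.04771.
\bibitem{liu} B. Liu, J. Wang, M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.
\bibitem{luzhou} Y. Lu, H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.
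\bibitem{sarkar} P. Sarkar, Y. X. R. Wang, S. S. Mukherjee. When random initializations help: a study of variational inference for community detection. arXiv:1905.06661.
\bibitem{ser} M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.
\bibitem{zhangzhou} A. Y. Zhang, H. H. Zhou. Theoretical and computational guarantees of mean field variational inference for community detection. \textit{Ann. Statist.} 48, 2020.
\bibitem{zhangcui} W. Zhang, C. Cui. Global convergence of the randomly initialized generalized power method for $O(3)$ synchronization under GOE noise. arXiv:2612.42054.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:A}}\label{app:A}

Let $\ell=\log N$, $\Lambda=e^{\sqrt\ell}$ and $\delta=N^{-1/2}$. Let $\psi(\theta)=\E\sgn(Z+\theta)$ for a standard Gaussian $Z$, and $c=\psi'(0)=\sqrt{2/\pi}$. We write $\tO(z)$ for a number or vector of norm at most $\ell^Cz$, with $C$ absolute and $N$ large.

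We will often use the following consequence of Chebyshev's inequality. If the fraction of indices with $|\varphi_i|\le z$ is $\tO(z)$ for all $z\ge z_0$, then
\begin{equation}\label{eq:pert}
\|\sgn(\varphi+f+g)-\sgn\varphi\|_1=\tO\big(z_0+\|f\|_\infty+\|g\|^{2/3}\big).
\end{equation}

\subsection{Uniform estimates}

Call $h=\sgn\varphi$ \textit{elementary} if $\varphi=S_0p+Ap'+\theta\xi$, where $p,p'\in\mathrm{span}(\1,s^0)$, $\|p\|^2+\|p'\|^2=1$ and $|\theta|\le N$.

\begin{lem}\label{lem:elem}
The following holds w.h.p. We have $|\bar\xi|\le\ell\delta$ and $\ip\1{S\1}=\tO(\delta)$. The matrices $S_0,A$ have operator norm $\tO(1)$ and map $\1,s^0,\xi$ to vectors with entries $\tO(1)$. For all $f,g\in\{0,\pm1\}^N$,
\begin{equation}\label{eq:sparse}
|\ip f{S_0g}|+|\ip f{Ag}|=\tO\Big(\sqrt{\|f\|_1\|g\|_1(\|f\|_1+\|g\|_1)}\Big).
\end{equation}
Moreover, for all elementary $h=\sgn\varphi$:
\begin{enumerate}
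\item[(a)] the fraction of indices with $|\varphi_i|\le z$ is $\tO(z)$ for $z\ge\delta$;
\item[(b)] $(\bar h,\ip\xi h,\ip h{S_0\1},\ip h{A\1})=(0,\psi(\theta),\psi'(\theta)\bar p,\psi'(\theta)\bar p')+\tO(\delta)$;
\item[(c)] $\|S_0h\|_\infty+\|Ah\|_\infty=\tO(1)$;
\item[(d)] $\ip h{S_0h}=\tO(N^{-1/3}+|\psi(\theta)|)$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition on $\xi,s^0$ with $|\bar\xi|,|\bar s^0|,|\ip\xi{s^0}|\le\ell\delta$. The centred entries of $Y$ are bounded by $\ell\delta$. In the Gaussian case this holds after a symmetric truncation, which w.h.p.\ changes nothing. The claims up to \eqref{eq:sparse} follow from Hoeffding's inequality and union bounds. We first prove (a)--(d) for fixed parameters, with failure probability smaller than any power of $N$.

Let $q_0=\1,q_1$ be an orthonormal basis of $\mathrm{span}(\1,s^0)$, and let $Z_i=(S_0q_0,S_0q_1,Aq_0,Aq_1)_i$. This is a sum of $N$ independent centred vectors of size $\tO(\delta)$. For $i\neq j$, the entries $(S_0)_{ij}$ and $A_{ij}$ are uncorrelated with variance $(1+\beta\xi_i\xi_j)/N$, for some $|\beta|\le1$. Hence $Z_i$ has covariance $I+\tO(\delta)$. Bentkus' theorem \cite{bentkus} bounds the error of the Gaussian approximation on convex sets by a constant times the sum of the normalized third moments, here $\tO(\delta)$. After integrating over level sets for the last two coordinates of (b), this gives (a) and (b) in expectation.

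Each weight enters at most two of the $Z_i$. Finner's inequality \cite{finner} then states that $\E\prod_if_i(Z_i)\le\prod_i(\E f_i(Z_i)^2)^{1/2}$ for $f_i\ge0$. So Chernoff bounds hold with half their usual exponent, which proves (a) and (b).

For (c), condition on the weights outside row and column $i$. This fixes each $\varphi_j$, $j\ne i$, up to $\tO(\delta)$. By (a), it therefore fixes all but $\tO(\sqrt N)$ of the signs $h_j$. The terms $(S_0)_{ij}h_j$ with a fixed sign are independent and centred, and the others are $\tO(\delta)$ each. The same holds for $A$.

For (d), let $\tilde h=h-\E h$. As $\|\E h\|\le|\psi(\theta)|+\tO(\delta)$, it suffices to bound $\ip{\tilde h}{S_0\tilde h}$. Expand its $2k$-th moment, and consider a term whose $4k$ indices form a set $I$, with $n_1$ of them appearing exactly once. Given the weights in $I\times I$, the $\tilde h_i$, $i\in I$, are independent with means $\tO(k\delta)$. Since $|I|\le2k+n_1/2$, the moment is at most $C_k\ell^{Ck}N^{-k}$. Markov's inequality gives (d).

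Finally, take a union bound over a $\delta$-net of the parameters and over $z\in\delta\mathbb N\cap[0,1]$. Moving to the nearest point of the net changes $\varphi$ by $\tO(\delta)$ in supremum norm, hence $\tO(\sqrt N)$ signs. This preserves (a)--(c), and then (d) by (c).
\end{proof}

From now on we work on this event. Say that $s$ has \textit{type} $(\theta,\eta)$ if $N^{-1/3}\le\eta\le1/4$ and $\|s-h\|_1\le\eta$ for an elementary $h$ with parameter $\theta$ and $\bar p^2+\bar p'^2\ge\ell^{-2}$.

\begin{lem}\label{lem:step}
If $s$ has type $(\theta,\eta)$, then $|u|\le2\eta$, $m=\psi(\theta)+O(\eta)$ and $e=\lambda m^2+\tO(\eta+|m|)$. If also $|\theta|+\eta+|e|\le1/\Lambda$, then $r=(x^2+y^2)^{1/2}\in[\frac1{2\ell},1]$, and the next iterate has type $(\theta',\tO(|e|+\eta))$ with
$$\theta'=\lambda\big(x\bar\xi+(e-xu)m\big)/r.$$
The corresponding elementary vector is $\sgn((xS_0\1+yA\1)/r+\theta'\xi)$.
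\end{lem}

\begin{proof}
By (b), $|u|\le2\eta$, so $\|v-h\|_1+\|v-h\|^2=O(\eta)$. Writing $v=h+(v-h)$, the estimates of $m$ and $e$ follow from (b)--(d) and the operator norm bound. Since $x=\ip v{S_0\1}+\lambda m\bar\xi-ue$ and $y=\ip v{A\1}$, (b) also gives the bounds on $r$. By \eqref{eq:F},
$$F=xS_0\1+yA\1+r\theta'\xi+(e-xu)S_0v-yuAv+\tO(|e|+\eta)\1.$$
By (c), each of $S_0v$ and $Av$ is a vector with entries $\tO(1)$ plus a vector of norm $\tO(\sqrt\eta)$. We conclude with \eqref{eq:pert}.
\end{proof}

\subsection{From a small overlap to exact recovery}

Let $C_1$ be a large absolute constant. Call $s$ \textit{ripe} if it has a type $(\theta,\eta)$ and
$$D:=\lambda|m|\ge\ell^{C_1},\qquad\lambda m^2\ge\ell^{C_1}\eta,\qquad\lambda|m|^3\ge\ell^2\delta.$$

\begin{lem}\label{lem:ripe}
Let $\lambda\ge\Lambda^{10}$. From a ripe vector, the algorithm reaches $\xi$ or $-\xi$ in $O(1+\log(\ell/\log D))$ iterations and stays there.
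\end{lem}

\begin{proof}
By Lemma~\ref{lem:step}, $e=(1+o(1))\lambda m^2$. Hence $e-xu=e(1+u^2)-u\ip v{S\1}$ lies between $0.9\lambda m^2$ and $2\lambda m^2$.

Suppose first that $|m|<\lambda^{-3/5}$. The second part of Lemma~\ref{lem:step} applies and gives $|\theta'|\ge D^2|m|/2$ and $\eta'=\tO(D|m|)=o(1)$. The next overlap thus satisfies $|m'|\ge\frac14\min(1,D^2|m|)\ge\ell^{C_1}|m|$, so the next iterate is again ripe. Moreover $D'\ge\frac14\min(\lambda,D^3)$. After $O(1+\log(\log\lambda/\log D))$ steps we therefore have a ripe vector with $|m|\ge\lambda^{-3/5}$.

For such a vector, $x\bar\xi=\tO((1+\lambda m^2)\delta)=o(\lambda|m|^3)$. By \eqref{eq:F},
$$F=\lambda\ip\xi p\big(\xi-\ip w\xi\1\big)+\tO(1+\lambda m^2),$$
with $|\ip\xi p|\ge\lambda|m|^3/2$ and $|\ip w\xi|=|\bar\xi-um|\le2/3$. By Chebyshev's inequality, the next iterate is at $\|\cdot\|_1$-distance $\tO(\lambda^{-2/5})$ from $\xi$ or $-\xi$, say from $\xi$.

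Finally, let $\eta=\|s-\xi\|_1\le\lambda^{-1/3}$ and $\eta'=\|\sgn F-\xi\|_1$. Now $m=1-o(1)$, $e\sim\lambda$ and $x,y=o(\lambda)$. Thus $F/\lambda$ is the sum of a vector with entries $(1+o(1))\lambda\xi_i$ and of bounded multiples of $S_0(s-\xi)$ and $A(s-\xi)$. Summing $\xi_iF_i\le0$ over the misclassified nodes and using \eqref{eq:sparse} gives $\lambda\eta'=\tO(\sqrt{\eta\eta'(\eta+\eta')})$. Hence $\eta'\le\eta^2$, and the error is zero after $O(1+\log(\ell/\log\lambda))$ more steps.
\end{proof}

\subsection{Conclusion}

By Lindeberg's theorem, applied to the last three coordinates conditionally on $(\xi,s^0)$,
\begin{equation}\label{eq:clt}
\sqrt N\big(\bar\xi,\ m_0,\ \ip{v^0}{S_0\1},\ \ip{v^0}{A\1},\ \ip{v^0}{S_0v^0}\big)\Longrightarrow(Z_1,Z_2,Z_3,Z_4,\sqrt2Z_5),
\end{equation}
with independent standard Gaussians $Z_j$. Along a subsequence where $\lambda\delta\to\beta$, the vector $\sqrt N(x_0,y_0,e_0)$ converges in law to $(Z_3+\beta Z_1Z_2,Z_4,\sqrt2Z_5+\beta Z_2^2)$. Divide \eqref{eq:F} by $R=(\|p\|^2+\|p'\|^2)^{1/2}$. The constant term becomes $\tO(\delta)$. The coefficient of $\xi$ becomes $\theta=\lambda\ip\xi p/R$, and the limit law of $\theta/(\lambda\delta)$ has no atom at $0$. So w.h.p.\ $s^1$ has type $(\theta,N^{-1/3})$ with $\lambda\delta/\ell\le|\theta|\le\lambda\delta\ell$.

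In case (i), this gives $|m_1|\ge\lambda\delta/\ell^2$. For $C_\star$ large, $s^1$ is then ripe with $D\ge\lambda^2\delta/\ell^2$, and Lemma~\ref{lem:ripe} applies.

In case (ii), suppose that $s$ has type $(\theta,\eta)$ with $z=|\theta|+\eta+\lambda\delta\le N^{-1/4}$. Since $\lambda z\le1$, Lemma~\ref{lem:step} gives $e=\tO(z)$ and shows that the next value of $z$ is $\tO(z)$. By \eqref{eq:pert}, the next iterate is within $\tO(z)$ of a degree split. As $z$ starts at $\tO(N^{-1/3}+N^{-1/4-\varepsilon})$, it stays below $N^{-1/4}$ for $c_\varepsilon\ell/\log\ell$ steps. \qed

\section{Proof of Theorem~\ref{thm:B}}\label{app:B}

By Theorem~\ref{thm:A}, we may assume $\Lambda^{C_0}\le\lambda\le N^{1/4}\ell^{C_\star}$. We follow the iterates until one of them is ripe. We write $z\lesssim z'$, or $z=O_\Lambda(z')$, if $|z|\le\Lambda^Cz'$ with $C$ absolute and independent of $C_0$. The constant $C_0$ is chosen last, so that such factors are negligible against the fixed powers of $\lambda$ that appear. All times are $O(\ell)$. Put
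$$\mu=\lambda\delta,\qquad\rho_t=2^t(\delta+\lambda\mu^2).$$

\subsection{Gaussian tools}

We use Gaussian conditioning as in \cite{bolt,liwei}. Let $s^\circ=\sgn J(x_1S\1+y_1A\1)$. We reveal the action of $S$ and $A$ on the successive \textit{queries}
$$\1,\ s^0,\ s^1,\ s^\circ,\ s^2,\ s^3,\ \dots,\ s^{\lceil\log_2N\rceil}.$$
Each is determined by $s^0$ and the earlier answers. Let $q_0,q_1,\dots$ be their Gram--Schmidt vectors, with $q_k=0$ for a redundant query, and let $V$ be their span. For $t\ge1$, let $V_t=\mathrm{span}(\1,s^\circ,s^0,\dots,s^t)$.

Given $\xi$ and the past, the compressions of $S_0$ and $A$ to $\{q_0,\dots,q_{k-1}\}^\perp$ keep their initial Gaussian laws. After adding auxiliary randomness, there are therefore standard Gaussian vectors $G_k,H_k$ and variables $\zeta_k\sim\mathcal N(0,2/N)$ with the following properties. They are mutually independent and independent of $(\xi,s^0)$. If $q_k\ne0$, then $S_0q_k-G_k$ and $Aq_k-H_k$ lie in $\mathrm{span}(q_0,\dots,q_k)$, and $\ip{q_k}{S_0q_k}=\zeta_k$. By symmetry,
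$$S_0q_k=G_k+\sum_{j<k}\ip{G_j}{q_k}q_j-\sum_{j\le k}\ip{G_k}{q_j}q_j+\zeta_kq_k,$$
and similarly for $A$. Let $Gf=\sum_k\ip{q_k}fG_k$ and $G^*f=\sum_k\ip{G_k}fq_k$, and define $H,H^*$ likewise. For $j\le k$, $\ip{G_k}{q_j}$ is conditionally centred Gaussian with variance at most $\delta^2$. So w.h.p., for all $f\in V$,
\begin{equation}\label{eq:rep}
S_0f=Gf+G^*f+\tO(\delta\|f\|),\qquad Af=Hf-H^*f+\tO(\delta\|f\|).
\end{equation}
Also $JS_0\1=JG\1$ and $JA\1=JH\1$ exactly. W.h.p.\ all entries of the $G_k,H_k$ are at most $\ell$ in absolute value. Then $\|Gf\|_\infty=\tO(\|f\|)$ and $\|G^*f\|=\tO(\|f\|_1)$, and likewise for $H$.

Let $\omega=(p,p',\theta,\kappa,\tau)$, with $p,p'\in V$, $\|p\|^2+\|p'\|^2=1$ and $|\theta|,|\kappa|,|\tau|\le1$. Put
$$\varphi_\omega=Gp+Hp'+\theta\xi+\kappa s^0+\tau\1,\qquad h_\omega=\sgn\varphi_\omega.$$

\begin{lem}\label{lem:lln}
W.h.p., for all $\omega$, the fraction of indices with $|\varphi_{\omega,i}|\le z$ is $\tO(z)$ for $z\ge\delta^2$, and
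$$\big(\bar h_\omega,\ip\xi{h_\omega},\ip{s^0}{h_\omega},G^*h_\omega,H^*h_\omega\big)=(\chi_1\tau,\chi_2\theta,\chi_3\kappa,\chi p,\chi p')+\mathcal E(\omega).$$
Here $\chi$ and the $\chi_j$ are $c+O(\theta^2+\kappa^2+\tau^2)$, and $\mathcal E(\omega)=\tO(\delta)$. If $|\omega-\omega'|\le z$ and $z\ge\delta$, then $\mathcal E(\omega)-\mathcal E(\omega')=\tO(\delta\sqrt z)$. Finally, $\ip{h_\omega}{h_{\omega'}}$ is within $\tO(\delta)$ of its expectation for fixed coordinates of $\omega,\omega'$.
\end{lem}

\begin{proof}
Fix the coordinates of $p,p'$ in the basis $(q_k)$. Each quantity is then an average of i.i.d.\ terms, and the main terms are the expectations. Two signs whose parameters are at distance $z$ differ with probability $O(z)$. Apply Bernstein's inequality, after truncating the Gaussian factors at $\ell$, on a net of mesh $N^{-2}$. The net has $e^{O(\ell^2)}$ points. By the first claim, passing to its nearest point changes $\tO(1)$ signs.
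\end{proof}

If only the first four queries are involved, $\mathcal E$ and the remainders in \eqref{eq:rep} are $O_\P(\delta)$, since half-spaces in a fixed dimension form a Vapnik--Chervonenkis class.

The iterates will be close to vectors $h_\omega$. However, the number of discrepancies can be much larger than $Nm_t$, so we must show that they are nearly uncorrelated with $\xi$. We do so by an argument in the spirit of the query lower bounds of \cite{ser}. Let $\beta_k=\ip\xi{q_k}$. Call \textit{observations} the vector $s^0$ and the triples
$$(\widehat G_k,H_k,\widehat\zeta_k)=(G_k+\lambda\beta_k\xi,\ H_k,\ \zeta_k+\lambda\beta_k^2).$$
The observations up to index $k$ determine $Sq_k$, $Aq_k$ and $q_{k+1}$. Let $\nu_t$ be the norm of the projection of $\xi$ on $V_t$.

\begin{lem}\label{lem:post}
Let $E$ be a subspace of dimension $O(\ell)$ determined by the observations for the queries spanning $V_t$. With probability $1-O(1/N)$, for all $f\in E$,
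$$\ip\xi f=\tO\big(\min(1,\lambda\nu_t)\|f\|_1+\delta\|f\|\big).$$
\end{lem}

\begin{proof}
For a deterministic sequence $\beta'$ in $N^{-3}\mathbb Z\cap[-1,1]$, let $\mathbb Q_{\beta'}$ be the joint law of $\xi$ and these observations when each $\beta_k$ is replaced by $\beta'_k$. Under $\mathbb Q_{\beta'}$, given the observations, the $\xi_i$ are independent with mean vector $\widehat\xi=\tanh(\lambda\sum_k\beta'_k\widehat G_k)$. Apply Hoeffding's inequality to an orthonormal basis of $E$. It gives $|\ip{\xi-\widehat\xi}f|\le\ell^3\delta\|f\|$ on $E$, outside an event of $\mathbb Q_{\beta'}$-probability at most $e^{-\ell^3}$.

Under the true law, $\beta_k$ is a function of $\xi$ and of the earlier observations. The joint density is therefore the same product of Gaussian densities, with $\beta_k$ in place of $\beta'_k$. Suppose that $\max_k|\beta_k-\beta_k'|\le N^{-3}$, $\|G_k\|_\infty\le\ell$ and $|\zeta_k|\le\ell\delta$. Then the two log-densities differ by $\tO(\lambda N^{-2})=o(1)$.

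Summing over the $e^{O(\ell^2)}$ sequences $\beta'$, we obtain the bound under the true law for the $\beta'$ nearest to $\beta$. For this choice, $\|\widehat\xi\|_\infty\le\min(1,\tO(\lambda\nu_t)+\lambda^2\nu_t^2+\delta)$.
\end{proof}

\subsection{The first iteration and the degree split}

At time $t$, divide the vectors $p,p'$ of \eqref{eq:F} by $R_t=(\|p\|^2+\|p'\|^2)^{1/2}$. This gives $p_t=\bar p_t\1+\epsilon_tv^t$ and $p'_t=\bar p'_t\1+\epsilon'_tv^t$, where
$$(\bar p_t,\bar p'_t,\epsilon_t,\epsilon'_t)=(x_t,\ y_t,\ e_t-x_tu_t,\ -y_tu_t)/R_t.$$
Put $\theta_t=\lambda\ip\xi{p_t}=\lambda\bar p_t\bar\xi+\lambda\epsilon_tm_t$. By \eqref{eq:clt}, $r_0=|(\bar p_0,\bar p'_0)|$ converges in law to a variable with values in $(0,1)$.

On $\mathrm{span}(\1,s^0)$, the maps $S_0-G$ and $A-H$ take values in the same space and have norm $O_\P(\delta)$. Hence $s^1=h_{\omega_0}$, where $\omega_0=(p_0,p_0',\theta_0,\kappa_0,\tau_0)$, $\theta_0=O_\P(\mu)$ and $\kappa_0,\tau_0=O_\P(\delta)$. By Lemma~\ref{lem:lln}, $u_1$ and $\ip{s^0}{s^1}$ are $O_\P(\delta)$. So is $\ip{v^1}{S_0v^1}=2\ip{v^1}{G^*v^1}+O_\P(\delta)$. Therefore
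\begin{equation}\label{eq:first}
e_1=\lambda m_1^2+O_\P(\delta),\quad m_1=c\theta_0+\tO(\delta),\quad(x_1,y_1)=c(\bar p_0,\bar p'_0)+\tO(\delta).
\end{equation}

Let $(\bar p_\circ,\bar p_\circ')$ be the direction of $(x_1,y_1)$. Then $s^\circ=h_{\omega_\circ}$, with $\omega_\circ=(\bar p_\circ\1,\bar p'_\circ\1,\lambda\bar p_\circ\bar\xi,0,\tau_\circ)$ and $\tau_\circ=O_\P(\delta)$. In the same way, $u_\circ$, $\ip{s^0}{s^\circ}$ and $\zeta:=\ip{v^\circ}{S_0v^\circ}$ are $O_\P(\delta)$, and
$$\alpha_1:=\ip{v^\circ}{v^1}=\tfrac2\pi\arcsin r_0+\tO(\mu).$$
In particular, the Gram matrix of the first four queries has an inverse that is $O_\P(1)$. Put $m_\circ=c\lambda\bar p_\circ\bar\xi$. By \eqref{eq:clt}, w.h.p.\ $|m_\circ|,|m_1|\in[\mu/\ell,\mu\ell]$ and $R_1,\alpha_1,|\epsilon_0|\ge1/\ell$.

Define $k_1=c\epsilon_1$, and for $t\ge2$ let $k_t=e_t-c\bar p_\circ u_t$ and $\alpha_t=1$. Let $\hat u_2=u_\circ+cR_1u_1$ and $\hat u_{t+1}=u_\circ+c^2\hat u_t$. Since $c^2<1$, we have $\sup_t|\hat u_t|=O_\P(\delta)$. The initial size of the unstable perturbation will be
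$$\gamma=\frac{\alpha_1k_1}2+\sum_{t\ge2}2^{-t}\big(\lambda m_\circ^2+\zeta-c\bar p_\circ\hat u_t\big).$$

Let $\mathcal G$ be generated by $\xi$, $s^0$ and the answers to the first three queries. All terms of $\gamma$ except $\zeta$ are $\mathcal G$-measurable. The term $\zeta$ is a $\mathcal G$-measurable variable plus $\ip{v^\circ}{q_3}^2\zeta_3$. So, given $\mathcal G$, the variable $\gamma/\delta$ has a density bounded by $O_\P(1)$. Moreover, \eqref{eq:first} gives $\lambda m_\circ^2/2-O_\P(\delta)\le\gamma\le O_\P(\rho_0)$. Together these facts show that w.h.p.
\begin{equation}\label{eq:gamma}
\ell^{-C}\rho_0\le|\gamma|\le\ell^C\rho_0.
\end{equation}

\subsection{The dynamics near the degree split}

Let $M_t=\max(\mu,|m_1|,\dots,|m_t|)$, and consider the condition
$$(\mathcal H_t):\qquad|u_r|+|e_r|\le\Lambda\rho_r,\quad\lambda|m_r|\le\Lambda,\quad\lambda\rho_r\le\Lambda\qquad\text{for }1\le r\le t.$$
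Condition $(\mathcal H_1)$ holds w.h.p. By \eqref{eq:F} and \eqref{eq:rep},
\begin{equation}\label{eq:field}
\begin{aligned}
\frac{F_t}{R_t}={}&J(Gp_t+Hp'_t+\theta_t\xi)+u_t\frac{x_t^2+y_t^2+e_t^2}{R_t}\1\\
&+J(\epsilon_tG^*v^t-\epsilon'_tH^*v^t)+\tO\big(\delta(|\epsilon_t|+|\epsilon_t'|)\big).
\end{aligned}
\end{equation}
For $t\ge2$, write the first line as $\varphi_{\omega_t}$, with $\kappa_t=0$. Since $Gp_t+\theta_t\xi=\sum_k\ip{q_k}{p_t}\widehat G_k$, this vector is determined by the observations for $V_t$. For $t=1$, Lemma~\ref{lem:lln} shows that the second line equals $\kappa_1Js^0+\tO(\delta\rho_1)$ with $\kappa_1=\tO(\rho_1)$, and we include $\kappa_1Js^0$ in $\varphi_{\omega_1}$. Put
$$\eta_{t+1}=\|s^{t+1}-h_{\omega_t}\|_1,\qquad b_t=\ip\xi{s^{t+1}-h_{\omega_t}}.$$

\begin{lem}\label{lem:plateau}
Under $(\mathcal H_t)$, we have $\|s^{t+1}-s^\circ\|_1\lesssim\rho_t$, $\eta_{t+1}\lesssim\min(\rho_t^{4/3},\rho_t^2+\delta)$, and
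\begin{align}
u_{t+1}&=\hat u_{t+1}+O_\Lambda(\rho_t^{4/3}),\label{eq:u}\\
k_{t+1}&=2\alpha_tk_t+\lambda m_{t+1}^2+\zeta-c\bar p_\circ\hat u_{t+1}+O_\Lambda(\rho_t^{4/3}),\label{eq:k}\\
m_{t+1}&=m_\circ+\lambda k_tm_t+b_t+O_\Lambda(\delta+\rho_tM_t).\label{eq:m}
\end{align}
\end{lem}

\begin{proof}
We argue by induction on $r\le t$, starting from $R_1\ge1/\ell$ and $\eta_1=0$. If $1/\ell\le R_r\le1$, then $\epsilon_r,\epsilon'_r,\kappa_r,\tau_r\lesssim\rho_r$ and $\theta_r\lesssim\mu+\rho_r$. So all the factors $\chi$ of Lemma~\ref{lem:lln} at $\omega_r$ are $c+O_\Lambda(\rho_r)$. That lemma also gives
$$JG^*v^r=O(\epsilon_{r-1})v^{r-1}+\tO(\delta+\eta_r),$$
and similarly for $H^*$. Thus $F_r/R_r-\varphi_{\omega_r}$ is a vector with entries $O_\Lambda(\rho_r^2)$ plus a vector of norm $O_\Lambda(\rho_r(\delta+\eta_r))$. By \eqref{eq:pert} and Young's inequality,
$$\eta_{r+1}\le\Lambda^C\big(\rho_r^2+(\rho_r\delta)^{2/3}+(\rho_r\eta_r)^{2/3}\big)\le\tfrac12\eta_r+\Lambda^{C'}\big(\rho_r^2+(\rho_r\delta)^{2/3}\big).$$
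Hence $\eta_{r+1}\lesssim\rho_r^2+(\rho_r\delta)^{2/3}$, which implies both stated bounds.

For $r<t$, we have $x_{r+1}=\ip{v^{r+1}}{G\1}+\lambda m_{r+1}\bar\xi-u_{r+1}e_{r+1}$ and $y_{r+1}=\ip{v^{r+1}}{H\1}$. Therefore
$$(x_{r+1},y_{r+1})=\chi(\bar p_r,\bar p_r')+O_\Lambda(\delta+\rho_r^2).$$
This gives $R_{r+1}=c+O_\Lambda(\rho_r)$ and continues the induction. Summing the changes of direction, we get
\begin{equation}\label{eq:drift}
(\bar p_r,\bar p'_r)=(\bar p_\circ,\bar p'_\circ)+O_\Lambda(\delta+\rho_r^2),\qquad c\epsilon_r=k_r+O_\Lambda(\rho_r^2).
\end{equation}
It follows that $\tau_r=\tau_\circ+R_ru_r+O_\Lambda(\rho_r^2)$ and $|\omega_r-\omega_\circ|\lesssim\rho_r$. Hence $\|s^{r+1}-s^\circ\|_1\lesssim\rho_r$.

We now compare $\omega_t$ with $\omega_\circ$ in Lemma~\ref{lem:lln}. The errors $\mathcal E$ cancel up to $O_\Lambda(\delta\sqrt{\rho_t})$. In the rest of this paragraph, $\approx$ means equality up to $O_\Lambda(\rho_t^{4/3})$. First, $u_{t+1}\approx u_\circ+cR_tu_t$, which yields \eqref{eq:u} by iteration. Next,
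$$JG^*v^{t+1}\approx JG^*v^\circ+c\epsilon_tv^t,\qquad JG^*v^\circ=\tO(\delta).$$
Apply \eqref{eq:rep} to $v^{t+1}-v^\circ$, whose norm is $O_\Lambda(\sqrt{\rho_t})$, and take the inner product with $v^{t+1}+v^\circ$. We obtain
$$\ip{v^{t+1}}{S_0v^{t+1}}-\zeta\approx2\ip{v^{t+1}}{G^*v^{t+1}}-2\ip{v^\circ}{G^*v^\circ}\approx2c\epsilon_t\ip{v^\circ}{v^t}\approx2\alpha_tk_t.$$
With \eqref{eq:u}, this is \eqref{eq:k}. Finally, $\ip\xi{h_{\omega_t}}=\chi_2\theta_t+\tO(\delta)$ and \eqref{eq:drift} give \eqref{eq:m}.
\end{proof}

We record three consequences, all under $(\mathcal H_t)$. First, \eqref{eq:m} gives $m_r-m_\circ\lesssim\rho_r$ for $2\le r\le t+1$, so that
\begin{equation}\label{eq:crude}
\lambda(m_r^2-m_\circ^2)\lesssim\lambda M_r\rho_r.
\end{equation}
Second, summing \eqref{eq:k} gives, for the same $r$,
\begin{equation}\label{eq:sum}
k_r=2^r\gamma+\sum_{j=2}^r2^{r-j}\lambda(m_j^2-m_\circ^2)+\tO(\rho_0)+O_\Lambda(\lambda^{-1/3}\rho_r).
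\end{equation}
Third, $\varphi_{\omega_t}$ differs from $\bar p_tS_0\1+\bar p_t'A\1+\theta_t\xi$ by $\tO(|k_t|+\rho_t)$ in supremum norm. So $s^{t+1}$ has a type with $\eta=\tO(|k_t|+\rho_t+1/\lambda)$. For a large absolute constant $C_2$, it follows that
\begin{equation}\label{eq:crit}
\lambda^2m_{t+1}^2\ge\ell^{C_2}(1+\lambda|k_t|+\lambda\rho_t)\quad\Longrightarrow\quad s^{t+1}\text{ is ripe}.
\end{equation}

The next lemma makes \eqref{eq:m} useful for small $\lambda$.

\begin{lem}\label{lem:bias}
W.h.p., $b_t\lesssim\lambda^{-1/3}M_t$ for all $t$ such that $(\mathcal H_t)$ holds.
\end{lem}

\begin{proof}
Write $M=M_t$. Since $|b_t|\le\eta_{t+1}\lesssim\lambda^{-2}$, we may assume $M\le\lambda^{-5/3}$. Then $\delta\le\lambda^{-8/3}$, $\rho_0\le2\lambda^{-7/3}$ and $b_1\lesssim\delta$. Apply Lemma~\ref{lem:post} at each time $r$ to $V_{r+1}$ and, for $r\ge2$, to the line spanned by $s^{r+1}-h_{\omega_r}$. The latter gives
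\begin{equation}\label{eq:b}
b_r\lesssim\lambda\nu_r\rho_r^2+\delta\qquad(r\le t).
\end{equation}
It is thus enough to prove that $\nu_t\lesssim\sqrt\lambda M$.

Let $U_r=\mathrm{span}(s^j-s^\circ:2\le j\le r)$, and let $\nu'_r$ be the norm of the projection of $\xi$ on $U_r$. The vectors of $U_r$ are supported on a set $B_r$ of density $O_\Lambda(\rho_r)$, whereas unit vectors of $V_1$ have entries $\tO(1)$. So $V_1$ and $U_r$ are nearly orthogonal. As $V_r=V_1+U_r$ and $\nu_1\lesssim\mu$, we get $\nu_r\lesssim\mu+\nu_r'$.

\textit{Early times.} A unit vector $f\in U_{r+1}$ has $\|f\|_1\lesssim\sqrt{\rho_r}$. By Lemma~\ref{lem:post},
$$\nu'_{r+1}\le\Lambda^C\big(\lambda\sqrt{\rho_r}(\mu+\nu_r')+\delta\big).$$
Hence $\nu'_{r+1}\le2\mu$ as long as $\Lambda^C\lambda\sqrt{\rho_r}\le1/2$. This range includes $r=1$.

\textit{Later times.} For the remaining $r<t$, we have $\rho_r\gtrsim\lambda^{-2}$, so $\rho_0\lesssim\lambda^{-1/3}\rho_r$. We show that nearly all nodes that move at such a step move for the first time. For $j\le r$, let
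$$\tilde\varphi_j=\varphi_{\omega_\circ}+c^{-1}2^j\gamma\,Gv^\circ.$$
For $j\ge2$, \eqref{eq:drift}--\eqref{eq:sum} give $c\epsilon_j=2^j\gamma+O_\Lambda(\lambda^{-1/3}\rho_r)$. The quantities $u_j$, $\lambda\epsilon_jm_j$ and $\epsilon_j\|v^j-v^\circ\|$, and the change of direction in \eqref{eq:drift}, are also $O_\Lambda(\lambda^{-1/3}\rho_r)$. Consequently,
$$\|s^{j+1}-\sgn\tilde\varphi_j\|_1\lesssim\lambda^{-1/3}\rho_r.$$
This holds for $j=1$ too, since both vectors are then within $O_\Lambda(\rho_0)$ of $s^\circ$.

Each coordinate of the sequence $s^\circ,\sgn\tilde\varphi_1,\sgn\tilde\varphi_2,\dots$ changes at most once. By Lemma~\ref{lem:lln} and \eqref{eq:gamma}, a fraction of order $2^r|\gamma|\gtrsim\rho_r$ of them changes between $r-1$ and $r$. So $f=s^{r+1}-s^r$ satisfies $\|f\|^2\gtrsim\rho_r$, while its restriction to $B_r$ has squared norm $O_\Lambda(\lambda^{-1/3}\rho_r)$. Its projection on $U_r$ therefore has norm at most $\|f\|/\ell$. Since $U_{r+1}=U_r+\R f$,
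$$\nu'_{r+1}\le(1+2/\ell)\nu'_r+2|\ip\xi f|/\|f\|.$$
Using \eqref{eq:m} and \eqref{eq:b} at times $r$ and $r-1$, we have $\ip\xi f\lesssim\lambda\rho_rM+\delta+\lambda\nu_r\rho_r^2$. As $\lambda^{-2}\lesssim\rho_r\lesssim\lambda^{-1}$, this yields
$$\nu'_{r+1}\le(1+3/\ell)\nu_r'+O_\Lambda(\sqrt\lambda M).$$
There are $O(\ell)$ steps, so $\nu_t\lesssim\sqrt\lambda M$.
\end{proof}

\subsection{The escape}

Assume here that $\lambda\le N^{1/4}\Lambda^{-C_0}$. Then $\varepsilon:=\lambda^{-1/3}+\lambda\mu\le2\Lambda^{-C_0/3}$ and $\lambda\rho_0\le2\varepsilon$. Let $g_t=\lambda\gamma2^t$, let $t_0$ satisfy $1\le|g_{t_0}|<2$, and put $g=g_{t_0}$. Define
$$\Pi_t=\prod_{r<t}\max(1,|g_r|),\qquad Q_t=\lambda^2m_\circ^2\Pi_t^2/|g_t|,$$
and let $t_1$ be the first $t\ge t_0$ with $Q_t\ge\ell^{-3}$. For $j\ge0$,
\begin{equation}\label{eq:Q}
Q_{t_0+j}=\lambda^2m_\circ^2\,|g|^{2j-1}2^{j^2-2j}.
\end{equation}
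Together with \eqref{eq:gamma}, this gives
\begin{equation}\label{eq:times}
t_0=\log_2\frac1{\lambda\rho_0}+O(\log\ell),\qquad t_1-t_0=\sqrt{\log_2(N/\lambda^4)}+O(1).
\end{equation}
In particular, $2^{\ell^{1/4}}\le|g_{t_1}|\le\Lambda^{0.9}$.

The function $\Theta(z)=\sum_{i\ge0}z^i2^{-i(i+1)/2}$ satisfies $\Theta(2z)=1+z\Theta(z)$. So $m_\circ\Theta(g_t)$ solves the ideal recursion $m_{t+1}=m_\circ+g_tm_t$. Shifting the index of summation gives
\begin{equation}\label{eq:theta}
|\Theta(g_{t_0+j})|=\Pi_{t_0+j}\Big|\sum_{i\ge-j}g^i2^{-i(i+1)/2}\Big|.
\end{equation}
Hence $\Theta(g_t)=O(\Pi_t)$ for all $t$. We claim that, for $2\le t\le t_1$, condition $(\mathcal H_{t-1})$ holds and
$$d_t:=\frac{|m_t-m_\circ\Theta(g_t)|}{|m_\circ|\Pi_t}\le t\ell^{-5/2}.$$

For $t=2$, \eqref{eq:m} and Lemma~\ref{lem:bias} give $d_2\lesssim\varepsilon$. Assume the claim up to time $t$, so that $m_j=O(m_\circ\Pi_j)$ for $2\le j\le t$. Consider \eqref{eq:sum} with $r=t$. By \eqref{eq:crude}, the terms $j\le t_0$ contribute $O_\Lambda(\varepsilon\rho_t)$. A term $j>t_0$ contributes $O(2^t|\gamma|Q_j)$, and $Q_j$ at least doubles at each step after $t_0+1$. Therefore
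\begin{equation}\label{eq:kt}
k_t=2^t\gamma\big(1+O(\ell^{-3})\big)+\tO(\rho_0)+\lambda m_t^2\,1_{\{t=t_1\}}.
\end{equation}
If $t<t_1$, this gives $k_t=\tO(\rho_t)$. We also have $\lambda^2m_t^2\le1+|g_t|$ and $\lambda\rho_t=\tO(|g_t|)$, so \eqref{eq:u} shows that $(\mathcal H_t)$ holds. Then \eqref{eq:m} and Lemma~\ref{lem:bias} give
$$m_{t+1}=m_\circ+g_tm_t\big(1+O(\ell^{-3})\big)+O_\Lambda(\varepsilon M_t).$$
Thus $d_{t+1}\le d_t+O(\ell^{-3})$, which proves the claim.

Let $\vartheta(z)=\sum_{i\in\mathbb Z}z^i2^{-i(i+1)/2}$. By the claim and \eqref{eq:theta},
\begin{equation}\label{eq:end}
\lambda^2m_{t_1}^2=|g_{t_1}|\,Q_{t_1}\big(|\vartheta(g)|+O(1/\ell)\big)^2.
\end{equation}
If $\gamma>0$, then $\vartheta(g)\ge1$ and both main terms of \eqref{eq:kt} are positive.

If $\gamma<0$, cancellations must be excluded. We show that the event
$$\{\gamma<0\}\cap\big\{|\vartheta(g)|\le\ell^{-1/4}\text{ or }Q_{t_1}\le\ell\big\}$$
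has probability $o(1)$. Recall that $\gamma\ge-O_\P(\delta)$, that $\gamma/\delta$ has conditional density $O_\P(1)$ given $\mathcal G$, and that $m_\circ$ is $\mathcal G$-measurable. It therefore suffices to show, for fixed $B$, that the bad values of $\gamma/\delta$ in $[-B,-1/B]$ have Lebesgue measure $o(1)$. On this interval, $t_0$ and $j=t_1-t_0$ take boundedly many values. For each value of $t_0$, $g$ is proportional to $\gamma$. The function $\vartheta$ is analytic on $\mathbb C\setminus\{0\}$ and not identically zero, so $\{|\vartheta|\le\ell^{-1/4}\}$ has vanishing measure in $[-2,-1]$. By \eqref{eq:Q}, the condition $\ell^{-3}\le Q_{t_0+j}\le\ell$ confines $\log|g|$ to an interval of length $O(\log\ell/j)=o(1)$.

So, whatever the sign of $\gamma$, \eqref{eq:kt} and \eqref{eq:end} give w.h.p.
$$\lambda k_{t_1}\ge|g_{t_1}|/2,\qquad\lambda^2m_{t_1}^2\ge\ell^{-3}|g_{t_1}|/2.$$
If the condition in \eqref{eq:crit} holds at $t=t_1-1$, then $s^{t_1}$ is ripe. Otherwise $\lambda^2m_{t_1}^2$ and $\lambda k_{t_1}$ are $\tO(|g_{t_1}|)$, so $(\mathcal H_{t_1})$ holds. Then \eqref{eq:m} and Lemma~\ref{lem:bias} give $|m_{t_1+1}|\ge|g_{t_1}m_{t_1}|/4$. As $|g_{t_1}|$ exceeds every power of $\ell$, \eqref{eq:crit} shows that $s^{t_1+1}$ is ripe.

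By Lemma~\ref{lem:ripe}, $T\le t_1+O(\log\ell)$. On the other hand, $\|s^t-s^\circ\|_1\lesssim1/\lambda$ for $2\le t\le t_1$, and $\ip\xi{s^\circ}=o(1)$, so $T>t_1$. Since $\lambda\rho_0=\lambda/\sqrt N+\lambda^4/N$, \eqref{eq:times} gives \eqref{eq:T} and the statement on the degree split.

\subsection{The critical window}

It remains to prove that $T=O(\sqrt\ell)$ when $d:=\lambda\mu$ lies in $[\Lambda^{-2C_0},\ell^{2C_\star}]$. Put $D_t=\lambda m_t$, $K_t=\lambda k_t$ and $D_\circ=\lambda m_\circ$. Replacing $\xi$ by $-\xi$ if necessary, we take $D_\circ>0$. By \eqref{eq:first} and Lemma~\ref{lem:plateau}, under $(\mathcal H_t)$ and up to errors $O(N^{-1/13})$,
\begin{equation}\label{eq:win}
K_1=D_1^2/r_0,\qquad D_{t+1}=D_\circ+K_tD_t,\qquad K_{t+1}=2\alpha_tK_t+D_{t+1}^2.
\end{equation}
Thus $K_t\ge\ell^{-4}2^td^2$, and so $\lambda\rho_t=\tO(K_t)$.

Let $n=\lceil\log_2^+(d^{-2})+(\log\ell)^2\rceil=O(\sqrt\ell)$, and suppose that no iterate up to time $n+\ell^{1/3}$ is ripe. Until $K_t$ first exceeds $1/2$, we have $D_t=\tO(d)$ and $K_t=\tO(2^td^2)$. Afterwards, \eqref{eq:crit} shows that $D_{t+1}^2$ and $K_{t+1}$ are $\tO(1+K_t)$, for at most $O(\ell^{1/3})$ steps. Hence $(\mathcal H_t)$ holds throughout.

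If $|D_n|\ge D_\circ/2$, then $|D_{t+1}|\ge K_t|D_t|/2$ for $t\ge n$. This gives $|D_{n+j}|\ge2^{j^2/2}D_\circ/2$, and the condition in \eqref{eq:crit} is met after $O(\ell^{1/4})$ steps, a contradiction. So $|D_n|<D_\circ/2$. By \eqref{eq:win}, going backwards in time, this forces $D_t\le-D_\circ/(3K_t)$ for all $t<n$. If $d\le\ell^{-3}$ this is impossible, because $D_2>0$.

Assume then $d>\ell^{-3}$, so that $n=O((\log\ell)^2)$. Up to errors $O(N^{-1/13})$, the triple $(D_\circ,r_0,\epsilon_0)$ is a function of $\xi$ and of
$$\Gamma=\big(\ip{q_1}{S_0\1},\ip{q_1}{A\1},\ip{q_1}{S_0q_1}\big).$$
To the same accuracy, $\alpha_1=\frac2\pi\arcsin r_0$ and $D_1=r_0D_\circ+c\lambda^2\epsilon_0\ip\xi{s^0}$. Over $n$ steps, the errors are amplified by a factor at most $e^{O((\log\ell)^5)}$. So the recursion \eqref{eq:win}, run without errors from these values, satisfies
$$D_1\le-d/(2\ell),\qquad D_t<0\ \text{ for }t<n,\qquad|D_n|\le D_\circ.$$

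Fix $(\xi,\Gamma)$, and let $D_1<D_1'$ be two starting values with these properties. By induction, $K_t\ge K_t'$ and $D'_{t+1}-D_{t+1}\ge K_t'(D_t'-D_t)$. Hence
$$D_1'-D_1\le2D_\circ\Big/\prod_{t<n}K_t'=o(d/\ell).$$
So $\sqrt N\ip\xi{s^0}$ must lie in an interval of length $o(1)$ determined by $(\xi,\Gamma)$. The Gaussian vector $\Gamma$ is independent of $(\xi,s^0)$, so this event has probability $o(1)$. W.h.p.\ some iterate before time $O(\sqrt\ell)$ is therefore ripe, and Lemma~\ref{lem:ripe} completes the proof. \qed

\end{document}
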